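\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{qst}{Quantitative Steinitz Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{condition}{Condition C$(m)$}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Helly-Type Convergence Criterion\\
for Family-Constrained Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor, Pantelimon and Popa proved that iterating an infinite family of
strictly nonexpansive operators on $\R^n$ leads to a common fixed point,
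provided that one exists and that every operator of the family is outperformed
by all sufficiently late steps. We replace this sufficient condition by a
necessary and sufficient one: every $2n$ of the operators have to be matched
simultaneously, in the limit, along some subsequence of the steps.
Equivalently, every $2n$ of them have to fix a common accumulation point of the
iterates, and in this form no common fixed point of the whole family is
assumed. The number $2n$ is optimal in every dimension. It follows that the
original inequality is needed only on a set of steps of lower density greater
than $1-1/(2n)$, which is again optimal. For an algorithmic operator $Q$
constrained by a countable pool of operators we obtain a condition on the order
of the constraints alone. Its length parameter $2\dim\Fix(Q)$ cannot be lowered
in general, even if all constraints are projections onto half-spaces.
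\end{abstract}

\section{Introduction}\label{sec:intro}

An iterative method $x^{k+1}=Q(x^k)$ in $\R^n$ is called \emph{constrained}
when each of its steps is followed by a second operator which enforces
something known beforehand about the solution, such as bounds on its entries.
If the second operator may change from step to step, one arrives at the
\emph{family-constrained algorithm} (FCA) $x^{k+1}=S_{k+1}Q(x^k)$, a particular
case of the process
\begin{equation}\label{eq:iter}
x^{k+1}=T_{k+1}(x^k),\qquad k\ge0 .
\end{equation}
The main result of Censor, Pantelimon and Popa \cite[Theorem 1]{CPP} concerns
strictly nonexpansive, or more generally paracontracting, operators
$\{T_k\}_{k=0}^\infty$ whose set $F$ of common fixed points is nonempty. It
states that \eqref{eq:iter} converges to a point of $F$ if, for each $\ell$,
the inequality
\begin{equation}\label{eq:cpp}
\|x^{k+1}-z\|\le\|T_\ell(x^k)-z\|
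\end{equation}
holds for all $z\in F$ and all $k\ge k(\ell)$.

We determine how much of this hypothesis is needed. It suffices that, for any
$2n$ indices $\ell$, the inequalities \eqref{eq:cpp} hold together for one
$z\in F$ and infinitely many $k$, up to errors that tend to zero. These steps
$k$ may be arbitrarily sparse, and they may be unrelated for different choices
of the indices. The weakened condition is also necessary, and with $2n-1$ in
place of $2n$ it is no longer sufficient. In geometric terms, we prove that
every sequence which is Fej\'er monotone with respect to a nonempty
intersection of closed convex sets $D_i\subseteq\R^n$ satisfies
\begin{equation}\label{eq:minmax}
\lim_{k\to\infty}\dist\Big(x^k,\bigcap_{i}D_i\Big)
=\sup_{|J|\le 2n}\ \liminf_{k\to\infty}\,
\dist\Big(x^k,\bigcap_{i\in J}D_i\Big).
\end{equation}

Section~\ref{sec:main} contains this identity and the convergence criterion,
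Theorem~\ref{thm:main}. In Section~\ref{sec:fca} we derive conditions for the
FCA that can be verified before any iterate is computed.
Section~\ref{sec:sharp} shows that the constants are optimal, and
Section~\ref{sec:lls} treats linear least squares problems, for which we also
remove the inclusion assumption imposed on box constraints in \cite{CPP}.

\subsection{Relation with previous work}

Constraining by one fixed operator was studied in \cite{DPI,KL}. For a
\emph{finite} pool of paracontractions with a common fixed point, Elsner,
Koltracht and Neumann \cite{EKN} proved convergence to such a point whenever
each operator is used infinitely often. For weighted averages of finitely many
projections, Aharoni and Censor \cite{AC} require only that the weights of each
projection have a divergent sum. Both statements are false for infinite pools,
already in the plane; see Combettes \cite[Example 4.1]{Com} and
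\cite[Section 2.1]{KPH}.

The remedies that we know of are of two kinds. The first restricts the timing.
Under the admissible controls of \cite{Com}, used recently by Barshad and
Censor \cite{BC} for modular string-averaging, every index returns with bounded
gaps. For linear projections, Eskandari and Moslehian \cite{EM} allow finitely
many exceptions to this rule. These results hold in Hilbert space, whereas ours
are finite-dimensional. In $\R^n$, the second convergence theorem of Kong,
Pajoohesh and Herman \cite{KPH} imposes quantitative conditions on the weights
over consecutive windows of iterations. The second kind of remedy restricts the
geometry. Divergent sums of weights suffice for projection methods if the
intersection has interior points, or if every union of the given sets is closed
\cite{KPH}. Theorem~\ref{thm:fca} and Corollary~\ref{cor:sim} below need no
bound on the gaps and no such geometric assumption. For sequential and
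simultaneous methods, the result for an intersection with interior points is
their case of codimension zero.

It is classical that a Fej\'er monotone sequence converges once it has an
accumulation point in the target set. By compactness it is therefore enough to
have an accumulation point in every finite intersection of the sets involved.
What is new here is that the number of sets can be bounded, and the value of
the best bound. Helly's theorem does not give this directly, because the
accumulation points lie on a sphere and need not form a convex set. Our main
tool is the quantitative Steinitz theorem of B\'ar\'any, Katchalski and Pach
\cite{BKP}. Lemma~\ref{lem:sep} is a variant of their Helly theorem for the
diameter and is related to Katchalski's work on the dimension of intersections
\cite{Kat}. The passage from the target set to its affine hull in
Proposition~\ref{prop:conv} is a known device, see Arakcheev and Bauschke
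\cite{AB}. The codimension of the target set also appears in Bauschke, Dao and
Moursi \cite{BDM}, who proved convergence of asymptotically regular Fej\'er
monotone sequences in codimension one. Our examples combine the extremal
configuration of Steinitz's theorem with the idea, used in \cite{Com,KPH}, of
moving around the origin at a summable loss of norm.

\section{Convergence for a Family of Paracontracting Operators}\label{sec:main}

The norm on $\R^n$, $n\ge1$, is Euclidean unless we say otherwise. The set of
accumulation points of the sequence $\{x^k\}$ under discussion is denoted by
$\Omega$. For sets $\{D_i\}_{i\in I}$ and $J\subseteq I$ we put
$D_J:=\bigcap_{i\in J}D_i$, with $D_\emptyset:=\R^n$. The dimension of a convex
set is that of its affine hull.

\begin{definition}
An operator $T:\R^n\to\R^n$ is \emph{strictly nonexpansive} if
$\|T(x)-T(y)\|<\|x-y\|$ whenever $T(x)-T(y)\ne x-y$. It is
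\emph{paracontracting} \cite{EKN} if it is continuous and
$\|T(x)-z\|<\|x-z\|$ whenever $z\in\Fix(T)$ and $x\notin\Fix(T)$.
\end{definition}

Firmly nonexpansive operators, and relaxed metric projections
$\Id+\lambda(P_C-\Id)$ with $0<\lambda<2$, are strictly nonexpansive. Strictly
nonexpansive operators are paracontracting. The fixed point set of a
paracontraction is closed. It is also convex, since a non-fixed point $x$
between two fixed points $z,z'$ would give
$\|z-z'\|\le\|T(x)-z\|+\|T(x)-z'\|<\|z-z'\|$.

\begin{algorithm}\label{alg:gen}
Let $\{T_k\}_{k=0}^\infty$ be paracontracting operators on $\R^n$.

\textbf{Initialization:} Choose any $x^0\in\R^n$.

\textbf{Iterative step:} For $k=0,1,\dots$ put $x^{k+1}=T_{k+1}(x^k)$.
\end{algorithm}

Write $F_k:=\Fix(T_k)$ and $F:=\bigcap_{k\ge0}F_k$. For $z\in F$ the distances
$\|x^k-z\|$ do not increase, that is, the sequence is Fej\'er monotone with
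respect to $F$. We begin with three statements about convex sets in which no
operators occur. They rest on the following result of \cite{BKP}; see \cite{IN}
for a polynomial estimate of the constant.

\begin{qst}
For each $c\ge1$ there is $r_c>0$ with the following property. If the convex
hull of a finite set $X\subset\R^c$ contains the unit ball centered at $0$, then
the convex hull of some set of at most $2c$ points of $X$ contains the ball of
radius $r_c$ centered at $0$.
\end{qst}

\begin{lemma}\label{lem:sep}
Let $\{D_i\}_{i\in I}$ be closed convex subsets of $\R^n$ with intersection
$D\neq\emptyset$. Let $E\supseteq D$ be an affine subspace and put
$c:=\dim E-\dim D$. For every compact set $K\subseteq E\setminus\aff D$ there
is $J\subseteq I$ with $|J|\le2c$ and $K\cap D_J=\emptyset$.
\end{lemma}

\begin{proof}
We may assume that $K\ne\emptyset$, so that $c\ge1$, and that $0$ lies in the
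relative interior of $D$. Then $V:=\aff D$ and $E$ are linear subspaces, and
$L:=E\cap V^\perp$ has dimension $c$. Since $K$ is compact and misses $V$, there
are $t,\delta>0$ such that
\[
-tP_V(y)\in D\quad\text{and}\quad\|P_L(y)\|\ge\delta
\qquad\text{for all }y\in K .
\]
Fix $\varepsilon>0$ with $\varepsilon/r_c<t\delta/(1+t)$.

A point $v\in L$ of norm $\varepsilon$ is not in $D$, so it lies outside some
$D_i\cap L$. This set is closed and convex and contains $0$. Hence there is
$g\in L$ with $\langle g,v\rangle>1$ and $\langle g,\cdot\rangle\le1$ on
$D_i\cap L$. By compactness of the sphere we find a finite set $X\subset L$ and
indices $i_g$, $g\in X$, such that
\[
\langle g,\cdot\rangle\le1\ \text{ on }D_{i_g}\cap L,
\qquad
\max_{g\in X}\langle g,v\rangle\ge\|v\|/\varepsilon\ \text{ for all }v\in L .
\]
The second property says that $\conv X$ contains the ball of radius
$1/\varepsilon$ about $0$ in $L$. Choose $Y\subseteq X$ with $|Y|\le2c$ whose
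convex hull contains the concentric ball of radius $r_c/\varepsilon$, and let
$J:=\{i_g:g\in Y\}$. Every $v\in D_J\cap L$ satisfies
$r_c\|v\|/\varepsilon\le\max_{g\in Y}\langle g,v\rangle\le1$, that is,
$\|v\|\le\varepsilon/r_c$.

If there were a point $y\in K\cap D_J$, then
\[
\frac{t}{1+t}\,y+\frac1{1+t}\big(-tP_V(y)\big)=\frac{t}{1+t}\,P_L(y)
\]
would belong to $D_J\cap L$ and have norm at least
$t\delta/(1+t)>\varepsilon/r_c$. This is impossible.
\end{proof}

\begin{proposition}\label{prop:conv}
Let $\{D_i\}_{i\in I}$, $D$, $E$ and $c$ be as in Lemma~\ref{lem:sep}. Suppose
that $\lim_k\|x^k-z\|$ exists and is finite for every $z\in D$, and that
$\Omega\subseteq E$. If $\Omega\cap D_J\ne\emptyset$ whenever
$|J|\le\max\{1,2c\}$, then $\{x^k\}$ converges to a point of $D$.
\end{proposition}

\begin{proof}
The sequence is bounded, so $\Omega$ is nonempty and compact. By
Lemma~\ref{lem:sep} it contains a point $w\in\aff D$. For any $w'\in\Omega$ the
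affine function $y\mapsto\|w'-y\|^2-\|w-y\|^2$ vanishes on $D$, hence on
$\aff D$. Taking $y=w$ gives $w'=w$. Thus $x^k\to w$, and the hypothesis for
$|J|=1$ gives $w\in D$.
\end{proof}

The next proposition implies \eqref{eq:minmax}. It also describes sequences
that do not approach $D$, and it does not depend on the Euclidean structure.

\begin{proposition}\label{prop:minmax}
Let $\R^n$ carry an arbitrary norm, and let $\{D_i\}_{i\in I}$ be closed convex
sets with intersection $D\ne\emptyset$. If $\lim_k\|x^k-z\|$ exists and is
finite for every $z\in D$, then
\[
\lim_{k\to\infty}\dist(x^k,D)
=\sup_{|J|\le2n-\dim D}\ \liminf_{k\to\infty}\,\dist(x^k,D_J).
\]
\end{proposition}

\begin{proof}
For $z\in D$ put $f(z):=\lim_k\|x^k-z\|$. Then $f(z)=\|w-z\|$ for every
$w\in\Omega$. Hence $f$ is convex, and $\dist(w,D)=\rho:=\inf_Df$ for every
$w\in\Omega$. It follows that $\dist(x^k,D)\to\rho$, while
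\[
\liminf_k\dist(x^k,D_J)=\min_{w\in\Omega}\dist(w,D_J)\le\rho .
\]
It remains to find, for $0<s<\rho$, a set $J$ with $|J|\le2n-\dim D$ such that
$D_J$ misses the compact set $\Omega_s:=\{y:\dist(y,\Omega)\le s\}$.

Let $V:=\aff D$, $d:=\dim D$ and $G:=\conv(\Omega_s\cap V)$. We claim that
$G\cap D=\emptyset$. Otherwise some $z\in D$ is a convex combination
$\sum_j\lambda_jy_j$, where $y_j\in V$ and $\|y_j-w_j\|\le s$ for suitable
$w_j\in\Omega$. Take $z'$ in the relative interior of $D$ with
$\|z'-z\|<\rho-s$, and put $y_j':=y_j+z'-z\in V$. Then $\|y'_j-w_j\|<\rho$. For
small $t\in(0,1)$ the points $z_j:=(1-t)z'+ty'_j$ lie in $D$, and
$\sum_j\lambda_jz_j=z'$. Therefore
\[
f(z')\le\sum_j\lambda_jf(z_j)=\sum_j\lambda_j\|w_j-z_j\|<(1-t)f(z')+t\rho .
\]
This gives $f(z')<\rho$, a contradiction, and the claim follows.

As $G$ is compact, $G$ and finitely many of the sets $D_i\cap V$ have empty
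intersection. By Helly's theorem in $V$, at most $d+1$ of these sets have empty
intersection, and $G$ is among them because $D\ne\emptyset$. So
$G\cap D_{J_1}=\emptyset$ for some $J_1$ with $|J_1|\le d$. The compact set
$K:=\Omega_s\cap D_{J_1}$ then misses $V$. Lemma~\ref{lem:sep} with $E=\R^n$
gives $J_2$ with $|J_2|\le2(n-d)$ and $K\cap D_{J_2}=\emptyset$. Take
$J:=J_1\cup J_2$.
\end{proof}

We return to Algorithm~\ref{alg:gen}. In the following proposition the sequence
is not assumed to be bounded.

\begin{proposition}\label{prop:exist}
If a sequence generated by Algorithm~\ref{alg:gen} satisfies
$\Omega\cap F_J\ne\emptyset$ whenever $|J|\le n+1$, then $F\ne\emptyset$.
\end{proposition}

\begin{proof}
Any $n+1$ of the convex sets $F_k\cap\conv\Omega$ have a common point. By
Helly's theorem there are points
$z_j\in F_0\cap\dots\cap F_j\cap\conv\Omega$ for all $j$. Every accumulation
point of $\{z_j\}$ lies in $F$. Suppose that there is none. Then, along a
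subsequence, $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to v$ for a unit vector $v$.
For $j>k$ we have $\|x^{k+1}-z_j\|^2\le\|x^k-z_j\|^2$. Expanding the squares,
dividing by $\|z_j\|$ and passing to the limit, we obtain
$\langle x^{k+1},v\rangle\ge\langle x^k,v\rangle$. By this monotonicity
$\langle\cdot,v\rangle$ is constant on $\Omega$, and hence on $\conv\Omega$.
This contradicts $\langle z_j,v\rangle\to\infty$.
\end{proof}

Our substitute for the hypothesis of \cite{CPP} depends on an integer $m\ge1$.

\begin{condition}
For every set $J$ of indices with $1\le|J|\le m$ there is $z\in F$ such that
\begin{equation}\label{eq:cond}
\liminf_{k\to\infty}\ \max_{\ell\in J}
\big(\|x^{k+1}-z\|-\|T_\ell(x^k)-z\|\big)\le0 .
\end{equation}
\end{condition}

The assumptions of \cite[Theorem 1]{CPP} imply Condition C$(m)$ for every $m$.

\begin{lemma}\label{lem:equiv}
Let $z\in F$, and let $J$ be finite and nonempty. Then \eqref{eq:cond} holds if
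and only if $\Omega\cap F_J\ne\emptyset$.
\end{lemma}

\begin{proof}
The function $\varphi(x):=\max_{\ell\in J}(\|x-z\|-\|T_\ell(x)-z\|)$ is
continuous and nonnegative, and it vanishes exactly on $F_J$. The sequence is
bounded and $\|x^{k+1}-z\|-\|x^k-z\|\to0$. Hence the left side of
\eqref{eq:cond} equals $\liminf_k\varphi(x^k)=\min_\Omega\varphi$.
\end{proof}

\begin{theorem}\label{thm:main}
For a sequence generated by Algorithm~\ref{alg:gen} the following are
equivalent.
\begin{enumerate}
\item[(a)] The sequence converges to a common fixed point of
$\{T_k\}_{k=0}^\infty$.
\item[(b)] Condition C$(2n)$ holds.
\item[(c)] Any $2n$ or fewer of the operators have a common fixed point which
is an accumulation point of the sequence.
\end{enumerate}
If $F$ is nonempty and has codimension $c$, then $2n$ may be replaced by
$\max\{1,2c\}$ in (b) and (c).
\end{theorem}

\begin{proof}
Clearly (a) implies (c). Both (b) and (c) imply $F\ne\emptyset$, the latter by
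Proposition~\ref{prop:exist}, since $n+1\le2n$. So they are equivalent by
Lemma~\ref{lem:equiv}. Proposition~\ref{prop:conv} with $D_i=F_i$ and $E=\R^n$
shows that (c) implies (a). The last assertion follows from the same lemma and
proposition.
\end{proof}

The theorem has a consequence in which the operators are tested one at a time.
The lower density of a set $K$ of nonnegative integers is
$\liminf_N|K\cap[0,N)|/N$.

\begin{corollary}\label{cor:density}
Fix $z\in F$, and let $K_\ell$ be the set of those $k$ for which \eqref{eq:cpp}
holds. If every $K_\ell$ has lower density greater than $1-1/(2n)$, then
$\{x^k\}$ converges to a point of $F$.
\end{corollary}

\begin{proof}
The union of the complements of at most $2n$ of the sets $K_\ell$ has upper
density less than $1$. These sets therefore have an infinite intersection, and
Condition C$(2n)$ holds.
\end{proof}

\begin{remark}
If $F\ne\emptyset$, then (a), (b) and (c) remain equivalent for
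paracontractions with respect to any norm on $\R^n$, and for inexact sequences
with $\sum_k\|x^{k+1}-T_{k+1}(x^k)\|<\infty$. Indeed, $\|x^k-z\|$ still
converges for each $z\in F$, so the proof of Lemma~\ref{lem:equiv} is
unchanged. Under (c), Proposition~\ref{prop:minmax} gives $\Omega\subseteq F$,
and then $\|x^k-w\|\to0$ for any $w\in\Omega$.
\end{remark}

\section{The Family-Constrained Algorithm with an Infinite Pool}\label{sec:fca}

Let $Q$ and $S_i$, $i\in I$, be paracontracting operators on $\R^n$, where $I$
is nonempty and countable. In this section
\[
D_i:=\Fix(S_i)\cap\Fix(Q),\qquad D:=\bigcap_{i\in I}D_i,
\]
and we assume that $D\ne\emptyset$. Put
\begin{equation}\label{eq:mu}
\nu:=\dim\Fix(Q),\qquad
\mu:=\max\{1,\,2(\nu-\dim D)\}\le\max\{1,2\nu\}.
\end{equation}
A \emph{control} is a sequence $\{i(k)\}_{k=1}^\infty$ in $I$.

\begin{algorithm}[FCA]\label{alg:fca}
Let a control be given.

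\textbf{Initialization:} Choose any $x^0\in\R^n$.

\textbf{Iterative step:} For $k=0,1,\dots$ put $x^{k+1}=S_{i(k+1)}Q(x^k)$.
\end{algorithm}

\begin{definition}
A \emph{word} is a finite sequence of elements of $I$, its \emph{letters}. It
\emph{recurs} if it appears infinitely often as a block of consecutive terms of
the control. The control is \emph{$m$-repetitive} if any $m$ or fewer elements
of $I$ are among the letters of a single recurring word.
\end{definition}

For $m=1$ this is the usual requirement that each index be used infinitely
often. Nothing is assumed about the gaps between the occurrences of a word, or
about the operators that are applied during these gaps.

\begin{lemma}\label{lem:comp}
For $z\in D$ and $i\in I$, the continuous function
$\varphi_i(x):=\|x-z\|-\|S_iQ(x)-z\|$ is nonnegative and vanishes exactly on
$D_i$. A sequence generated by Algorithm~\ref{alg:fca} is Fej\'er monotone with
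respect to $D$ and satisfies $\Omega\subseteq\Fix(Q)$.
\end{lemma}

\begin{proof}
We have $\|S_iQ(x)-z\|\le\|Q(x)-z\|\le\|x-z\|$, with equality throughout if and
only if $Q(x)=x$ and $S_i(x)=x$. In particular,
\begin{equation}\label{eq:sandwich}
\|x^{k+1}-z\|\le\|Q(x^k)-z\|\le\|x^k-z\| .
\end{equation}
The outer terms have the same limit. Hence $\|Q(w)-z\|=\|w-z\|$ for
$w\in\Omega$, and so $Q(w)=w$.
\end{proof}

\begin{theorem}\label{thm:fca}
A sequence generated by Algorithm~\ref{alg:fca} converges to a point of $D$ if
and only if $\Omega\cap D_J\ne\emptyset$ whenever $|J|\le\mu$. This is the case
for every $x^0$ if the control is $\mu$-repetitive, and in particular if it is
$\max\{1,2\nu\}$-repetitive.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:comp} and
Proposition~\ref{prop:conv} with $E=\aff\Fix(Q)$. For the second, let
$(i_1,\dots,i_q)$ be a recurring word whose letters include $J$. Choose
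$k_s\to\infty$ such that $i(k_s+t)=i_t$ for $1\le t\le q$ and such that
$x^{k_s}$ converges to some $w$. Then $x^{k_s+1}\to S_{i_1}Q(w)$. All points of
$\Omega$ have the same distance from $z\in D$, so $\varphi_{i_1}(w)=0$. Thus
$w\in D_{i_1}$ and $x^{k_s+1}\to w$. Repeating the argument for $i_2,\dots,i_q$
gives $w\in\Omega\cap D_J$.
\end{proof}

The same method extends the divergent-sum condition of \cite{AC} to infinite
pools.

\begin{corollary}\label{cor:sim}
Let $x^{k+1}=\sum_{i\in I}\omega_k(i)S_iQ(x^k)$, where $\omega_k(i)\ge0$ and
$\sum_i\omega_k(i)=1$. If
\[
\sum_{k=0}^\infty\ \min_{i\in J}\omega_k(i)=\infty
\qquad\text{whenever }1\le|J|\le\mu,
\]
then $\{x^k\}$ converges to a point of $D$.
\end{corollary}

\begin{proof}
By convexity of the norm \eqref{eq:sandwich} still holds for all $z\in D$, so
the sequence is Fej\'er monotone and $\Omega\subseteq\Fix(Q)$. Moreover,
\[
\|x^k-z\|-\|x^{k+1}-z\|\ge\sum_{i\in I}\omega_k(i)\varphi_i(x^k)
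\ge\min_{i\in J}\omega_k(i)\cdot\max_{i\in J}\varphi_i(x^k).
\]
The left side is summable over $k$. Hence
$\liminf_k\max_{i\in J}\varphi_i(x^k)=0$, and $\Omega$ meets $D_J$. Apply
Proposition~\ref{prop:conv} with $E=\aff\Fix(Q)$.
\end{proof}

\section{Optimality of the Constants}\label{sec:sharp}

In both examples below the iterates visit a finite set of targets in cyclic
order. Each operator of the pool rules out at most one target, so that any
sufficiently short word can be applied at some target without moving the
iterate.

\begin{theorem}\label{thm:sharp}
For every $n\ge1$ there are a countable pool $\{S_i\}$ of strictly nonexpansive
operators on $\R^n$ whose only common fixed point is $0$, a control, and a
point $x^0$, such that Algorithm~\ref{alg:gen} with $T_k=S_{i(k)}$ for $k\ge1$
and $T_0=T_1$ diverges, although
\begin{enumerate}
\item[(i)] every word of length $2n-1$ recurs;
\item[(ii)] any $2n-1$ of the sets $K_\ell$ of Corollary~\ref{cor:density} have
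an infinite intersection, so that Condition C$(2n-1)$ holds;
\item[(iii)] every $K_\ell$ has lower density at least $1-1/(2n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The reflections.} Let $e_1,\dots,e_n$ be the standard basis. The unit
vectors $a_1:=e_1$ and $a_i:=(\cos1)e_1+(\sin1)e_i$, $2\le i\le n$, form a
basis. Let $R_i$ be the reflection in $a_i^\perp$. For $i\ge2$ the map $R_iR_1$
rotates the plane of $e_1,e_i$ through $2$ radians and fixes its orthogonal
complement. Since $\pi$ is irrational, its powers are dense among the rotations
of that plane. Such plane rotations can carry any unit vector to $e_1$. Hence,
under the group generated by the $R_i$, the orbit of every unit vector is dense
in the unit sphere. This is also true for $n=1$. By Dini's theorem,
\[
\varepsilon_s:=\max_{\|x\|=\|y\|=1}\ \min_g\|gx-y\|\longrightarrow0
\qquad(s\to\infty),
\]
where $g$ ranges over the products of at most $s$ of the reflections $R_i$.

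\emph{The pool.} For $a\in\{\pm a_1,\dots,\pm a_n\}$ and integers $j\ge1$ put
\[
H_{a,j}:=\{x:\langle a,x\rangle\le1/j\},\qquad
S_{a,j}:=\Id+(2-1/j)(P_{H_{a,j}}-\Id).
\]
These operators are strictly nonexpansive, $\Fix(S_{a,j})=H_{a,j}$, and
$\bigcap_{a,j}H_{a,j}=\{0\}$. If $\|x\|\le1$ and the sign in $a=\pm a_i$ is
chosen so that $t:=\langle a,x\rangle\ge0$, then
\begin{equation}\label{eq:approx}
\|S_{a,j}(x)-R_ix\|=2t-(2-1/j)\max\{t-1/j,0\}\le3/j .
\end{equation}
Let $u_i$ be a unit vector orthogonal to all $a_l$ with $l\neq i$, and let
$U:=\{\pm u_1,\dots,\pm u_n\}$. Call $u\in U$ \emph{good} for $S_{a,j}$ if
$\langle a,u\rangle\le0$. For each operator of the pool, all but one of the
$2n$ points of $U$ are good. Hence any $2n-1$ operators have a common good
point.

\emph{The control.} Enumerate the words of length $2n-1$ as $W_1,W_2,\dots$,
and let $u^1,u^2,\dots$ run cyclically through $U$. Start at a unit vector
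$x^0$. Stage $s=1,2,\dots$ begins at the current iterate $x$, where
$\|x\|\le1$, and has two parts.

In the first part choose a product $g$ of at most $s$ reflections with
$\big\|gx-\|x\|u^s\big\|\le\varepsilon_s$. Replace its factors, one after
another, by operators of the pool as in \eqref{eq:approx}. The reflections are
isometries, so the errors add up. With $j$ large enough we reach a point $p^s$
with $\|p^s-gx\|\le2^{-s-1}$.

The second part consists of exactly $2ns^2$ \emph{resting steps}, all made with
operators that fix $p^s$. We first apply each of those words among
$W_1,\dots,W_s$ all of whose operators fix $p^s$. We fill the remaining steps
with one of $S_{a_1,1}$, $S_{-a_1,1}$, at least one of which fixes $p^s$.

\emph{Verification.} Stage $s$ lowers the norm by at most $2^{-s-1}$, so
$\|x^k\|\to\rho\ge1/2$. Every $\rho u$, $u\in U$, is an accumulation point, and
the sequence diverges. If $u^s$ is good for $S_{a,j}$, then
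$\langle a,p^s\rangle\le\varepsilon_s+2^{-s-1}$. Thus each operator of the pool
fixes $p^s$ for all sufficiently large $s$ such that $u^s$ is good for it. This
gives (i). At a resting step $k$ of stage $s$ we have $x^{k+1}=x^k=p^s$, so
$k\in K_\ell$ whenever $T_\ell$ fixes $p^s$. This gives (ii). Finally, stage $s$
has $O(s^2)$ steps, and the first $s$ stages have $2ns^3/3+O(s^2)$ steps. Of
these, $s^3/3+O(s^2)$ are resting steps belonging to any given $u\in U$. So the
resting steps belonging to $u$ have density $1/(2n)$, and (iii) follows.
\end{proof}

Thus the constants in Theorem~\ref{thm:main} and Corollary~\ref{cor:density}
are optimal, as is the one in Theorem~\ref{thm:fca} with $Q=\Id$. Letting the
operators act as the identity on additional coordinates shows that $2c$ is
optimal for every codimension $c\ge1$. The example uses relaxation parameters
close to $2$. The next one shows that, for the FCA, excluding these does not
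improve the constant.

\begin{theorem}\label{thm:proj}
For every $\nu\ge2$ there are a firmly nonexpansive operator $Q$ on
$\R^{\nu+1}$ with $\dim\Fix(Q)=\nu$, a countable pool of metric projections
onto half-spaces with $D=\{0\}$, and a control in which every word of length
$2\nu-1$ recurs, such that Algorithm~\ref{alg:fca} diverges for some $x^0$.
\end{theorem}

\begin{proof}
Number the coordinates from $0$ to $\nu$. The pool consists of the projections
onto the half-spaces $\{x:\langle a,x\rangle\le0\}$, where
$a=(\cos\theta)e_0+(\sin\theta)e_i$, $\theta$ is rational and $1\le i\le\nu$.
Their only common fixed point is $0$. Each of them fixes all but at most one of
the points of $U:=\{\pm e_1,\dots,\pm e_\nu\}$.

\emph{Step 1. For every $h>0$, any two points of $U$ are joined within the slab
$|x_0|\le h$ by finitely many circular arcs, each obtained by rotating one
coordinate pair $(x_0,x_i)$.} Let $x_0=0$, let $i,l\ge1$ be distinct, and let
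$0<t\le\min\{h,|x_i|\}$. Rotate $(x_0,x_i)$ so that $x_0$ increases to $t$. Then
rotate $(x_0,x_l)$ so that $x_0$ decreases to $0$. This transfers the amount
$t^2$ from $x_i^2$ to $x_l^2$. The sign of $x_l$ is kept, and it can be chosen
freely if $x_l$ was $0$. To reach $\pm e_l$, use finitely many transfers to
empty coordinate $l$, and then to move everything into it with the required
sign.

\emph{Step 2. Such a path can be followed, to any accuracy, by applying a word
in the pool.} Divide an arc of angle $\alpha$ in the coordinates $(x_0,x_i)$
into $M$ equal parts. Project successively onto the hyperplanes that contain
$0$ and a division point and have their normal in the plane of $e_0,e_i$. The
resulting points are the division points with the pair $(x_0,x_i)$ multiplied
by a factor between $\cos^M(\alpha/M)$ and $1$, and $\cos^M(\alpha/M)\to1$. At
any given point, the projection onto a hyperplane agrees with the projection
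onto one of the two half-spaces that it bounds. The latter value is
approximated arbitrarily well by operators of the pool. Since projections are
nonexpansive, the errors at most add up.

\emph{Step 3. An inexact orbit.} Enumerate the words of length $2\nu-1$ as
$W_1,W_2,\dots$, let $u^0,u^1,\dots$ run cyclically through $U$, and put
$y^0:=u^0$. Stage $s\ge1$ starts at $u^{s-1}$. By Steps 1 and 2 there is a word
whose trajectory stays in $|x_0|\le1/s$ and ends within $2^{-s-2}$ of $u^s$.
Apply it, and replace the last point by $u^s$. Then apply each of those words
among $W_1,\dots,W_s$ all of whose operators fix $u^s$. This defines a control
and a sequence $\{y^k\}$. Any $2\nu-1$ operators of the pool fix a common point
of $U$, so every word of length $2\nu-1$ recurs. Moreover,
\[
\sum_k\|y^{k+1}-S_{i(k+1)}(y^k)\|\le\tfrac14,\qquad y_0^k\to0,
\]
and $y^k$ takes each of the values $e_1$ and $-e_1$ infinitely often.

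\emph{Step 4. The operator $Q$.} For $j\ge1$ the sum
$\sigma_j:=\sum_k\max\{|y^k_0|-1/j,0\}$ has only finitely many nonzero terms.
Let $\psi$ be the odd function given for $t\ge0$ by
\[
\psi(t):=\sum_{j\ge1}\frac{2^{-j-2}}{1+\sigma_j}\max\{t-1/j,0\}.
\]
It is nondecreasing and $\frac14$-Lipschitz, it vanishes only at $0$, and
$\sum_k|\psi(y_0^k)|\le\frac14$. Hence $Q(x):=x-\psi(x_0)e_0$ is firmly
nonexpansive and $\Fix(Q)=\{x:x_0=0\}$. Run Algorithm~\ref{alg:fca} from
$x^0=y^0$. By nonexpansivity,
\[
\|x^{k+1}-y^{k+1}\|\le\|x^k-y^k\|+|\psi(y_0^k)|
+\|S_{i(k+1)}(y^k)-y^{k+1}\| .
\]
So $\|x^k-y^k\|\le\frac12$ for all $k$, and $\{x^k\}$ diverges.
\end{proof}

\begin{remark}
The last estimate also holds with $Q=\Id$. Hence, for products of metric
projections alone in $\R^n$, $n\ge3$, the least $m$ for which all
$m$-repetitive controls guarantee convergence lies between $2n-2$ and $2n$. We
do not determine it for this subclass.
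\end{remark}

\section{Constraining the Linear Least Squares Problem}\label{sec:lls}

Let $A$ be a $p\times n$ matrix, let $b\in\R^p$, and let $LSS(A;b)$ be the set
of minimizers of $\|Ax-b\|$. Ranges and null spaces are denoted by $\mathcal R$
and $\mathcal N$. As in \cite[Section 4]{CPP}, consider $Q(x):=Tx+Rb$, where
the matrices $T$ and $R$ satisfy
\begin{equation}\label{eq:TR}
T+RA=\Id,\qquad\mathcal R(R)\subseteq\mathcal R(A^T),\qquad
\|\tilde T\|<1\ \text{ for }\ \tilde T:=TP_{\mathcal R(A^T)} .
\end{equation}
This covers the methods of Kaczmarz, Cimmino and Landweber. It is proved there
that $Q$ is strictly nonexpansive and that
\[
\Fix(Q)=LSS(A;b)+\Delta,\qquad
\Delta:=(\Id-\tilde T)^{-1}RP_{\mathcal N(A^T)}(b).
\]
So $\nu=n-\operatorname{rank}A$ in \eqref{eq:mu}, and Theorem~\ref{thm:fca}
gives a condition that depends on the nullity of $A$ and not on the number of
unknowns.

\begin{corollary}
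Assume \eqref{eq:TR}, and let the paracontractions $S_i$ have a common fixed
point in $LSS(A;b)+\Delta$. If the control is
$\max\{1,2(n-\operatorname{rank}A)\}$-repetitive, then Algorithm~\ref{alg:fca}
converges to such a point.
\end{corollary}

For $b=0$ the operator $Q$ is the identity on $\mathcal N(A)$. Placing the
example of Theorem~\ref{thm:sharp} in $\mathcal N(A)$, with the identity on the
orthogonal complement, shows that the constant is optimal for every $A$ with
$\mathcal N(A)\ne\{0\}$.

The constraints considered in \cite[Section 4]{CPP} are projections onto boxes
$B_k$, that is, products of closed intervals. It is assumed there that each
$B_\ell$ contains all but finitely many of the $B_k$. We close by showing that
convergence requires no inclusions among the boxes. The proof traps the
iterates near an accumulation point, as is customary for finite pools
\cite{EKN}.

\begin{proposition}
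Let $Q$ be paracontracting, for instance as in \eqref{eq:TR}, and let
$\{B_k\}$ be arbitrary boxes with a common point in $\Fix(Q)$. Then every
sequence $x^{k+1}=P_{B_{k+1}}Q(x^k)$ converges to a fixed point of $Q$. The
limit belongs to each closed set that contains $B_k$ for infinitely many $k$.
\end{proposition}

\begin{proof}
After a translation the common point is $0$. Take $w\in\Omega$. By
Lemma~\ref{lem:comp}, $Q(w)=w$ and $\|x^k\|$ decreases to $\|w\|$. Choose
$\eta>0$ such that $|w_i|\ge2\eta$ whenever $w_i\ne0$, and put
\[
\Phi_k:=\|x^k-w\|+\eta^{-1}\big(\|x^k\|^2-\|w\|^2\big).
\]
Then $\Phi_k\ge\|x^k-w\|$ and $\liminf_k\Phi_k=0$.

Suppose that $\Phi_k\le\eta$, and let $y:=Q(x^k)$. Then
$\|y-w\|\le\|x^k-w\|\le\eta$ and $\|y\|\le\|x^k\|$. Since $0\in B_{k+1}$, we
have $x_i^{k+1}=\theta_iy_i$ with $\theta_i\in[0,1]$. If $w_i=0$, then
$|x_i^{k+1}-w_i|\le|y_i-w_i|$. If $w_i\ne0$, then $|y_i|\ge\eta$, and so
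\[
|x^{k+1}_i-y_i|=(1-\theta_i)|y_i|\le\eta^{-1}(1-\theta_i^2)y_i^2 .
\]
Consequently
$\|x^{k+1}-w\|\le\|y-w\|+\eta^{-1}(\|y\|^2-\|x^{k+1}\|^2)$, which gives
$\Phi_{k+1}\le\Phi_k$. Hence $\Phi_k$ is eventually nonincreasing and tends to
$0$, so $x^k\to w$. The last assertion holds because $x^k\in B_k$ for $k\ge1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} R. Aharoni and Y. Censor, Block-iterative projection methods for
parallel computation of solutions to convex feasibility problems,
\emph{Linear Algebra Appl.} 120 (1989), 165--175.

\bibitem{AB} A. Arakcheev and H. H. Bauschke, On Opial's lemma,
arXiv:2503.22004 (2025).

\bibitem{BKP} I. B\'ar\'any, M. Katchalski and J. Pach, Quantitative Helly-type
theorems, \emph{Proc. Amer. Math. Soc.} 86 (1982), 109--114.

\bibitem{BC} K. Barshad and Y. Censor, Strong convergence, perturbation
resilience and superiorization of Generalized Modular String-Averaging with
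infinitely many input operators, arXiv:2603.14270 (2026).

\bibitem{BDM} H. H. Bauschke, M. N. Dao and W. M. Moursi, On Fej\'er monotone
sequences and nonexpansive mappings, arXiv:1507.05585 (2015).

\bibitem{CPP} Y. Censor, I. Pantelimon and C. Popa, Family constraining of
iterative algorithms, \emph{Numer. Algorithms} 66 (2014), 323--338;
arXiv:1306.6145.

\bibitem{Com} P. L. Combettes, Hilbertian convex feasibility problem:
convergence of projection methods, \emph{Appl. Math. Optim.} 35 (1997),
311--330.

\bibitem{DPI} A. R. De Pierro and A. N. Iusem, On the asymptotic behavior of
some alternate smoothing series expansion iterative methods,
\emph{Linear Algebra Appl.} 130 (1990), 3--24.

\bibitem{EKN} L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential
and asynchronous nonlinear paracontractions, \emph{Numer. Math.} 62 (1992),
305--319.

\bibitem{EM} R. Eskandari and M. S. Moslehian, Convergence of random products
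of projections under infinite-periodic selections, arXiv:2609.13957 (2026).

\bibitem{IN} G. Ivanov and M. Nasz\'odi, Quantitative Steinitz theorem: a
polynomial bound, arXiv:2212.04308 (2022).

\bibitem{Kat} M. Katchalski, The dimension of intersections of convex sets,
\emph{Israel J. Math.} 10 (1971), 465--470.

\bibitem{KL} I. Koltracht and P. Lancaster, Constraining strategies for linear
iterative processes, \emph{IMA J. Numer. Anal.} 10 (1990), 555--567.

\bibitem{KPH} T. Y. Kong, H. Pajoohesh and G. T. Herman, String-averaging
algorithms for convex feasibility with infinitely many sets, arXiv:1807.00234
(2018).

\end{thebibliography}

\end{document}
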